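# Conditional Mean Operators with Gaussian Kernels: Sharp Dimension and Tail Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional maximum mean discrepancy (CMMD) compares conditional distributions through their conditional mean operators, which are assumed to exist and to be Hilbert–Schmidt. These assumptions are known to fail in particular examples. We determine when they can hold at all for Gaussian kernels. For a continuous input in $\mathbb R^d$ and a bounded response in $\mathbb R^q$, the operator never exists if $q<d$, is never compact if $q=d$, and can be Hilbert–Schmidt if $q>d$. We extend this trichotomy to every stretched-exponential tail class, including all critical cases. In particular, no regression problem with a sub-Gaussian scalar response has a Hilbert–Schmidt operator. For linear regression functions, the obstruction survives both centering and taking the difference of two operators. We also find the slowest possible rate at which the regularized operator diverges.

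## 1 Introduction

Kernel methods often represent a conditional distribution $P_{Y|X}$ by a linear operator between two reproducing kernel Hilbert spaces (RKHSs) $\mathcal F_X$ and $\mathcal F_Y$. This representation is used in Bayesian inference [5], in models of dynamical systems [7, 18], and in training conditional generative models by CMMD [17]. It involves two conditions. *Existence* requires $\mathbb E[g(Y)|X=\cdot]\in\mathcal F_X$ for every $g\in\mathcal F_Y$. The *Hilbert–Schmidt condition* requires the resulting operator to lie in $\mathcal F_X\otimes\mathcal F_Y$.

Huang, Lam and Zhang [8] give the strength of these conditions as one reason to replace CMMD by the average and joint discrepancies, AMMD and JMMD. They assume both conditions to bound AMMD by CMMD, and they compare the three methods on scalar regression with Gaussian kernels. We ask whether there is *any* such regression problem in which the conditions hold. Three lines of work bear on this question without settling it:

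1. *Counterexamples:* Existence fails when $X$ and $Y$ are independent, because the Gaussian RKHS contains no nonzero constant [5, 10, 19]. This argument does not address dependent variables.
2. *Positive Examples:* Existence holds for certain linear stochastic differential equations [16]. There the input and the response have the same dimension.
3. *Weaker Conditions:* One can require membership in $\mathcal F_X$ only up to a constant, or only in an $L^2$ closure [11]. This leaves open which problems satisfy the original conditions.

We show that the answer depends on the two dimensions and on the tail of the response, and not on the bandwidths. The reason is that conditional expectation maps the constant 1 to itself. In the Gaussian RKHS on $\mathbb R^m$, approximating 1 on a bounded set to accuracy $N^{-N}$ costs a squared norm of order $N^{m/2}$. A conditional mean operator turns an approximation in dimension $q$ into an equally accurate one in dimension $d$. It must therefore enlarge squared norms by a factor of order $N^{(d-q)/2}$.

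Our results go beyond previous work in three ways: 1) The impossibility statements cover every conditional distribution in a tail class, however smooth, and explicit constructions show that each threshold is sharp. 2) For linear regression functions, they extend to the centered theory of [11] and to CMMD as the norm of a difference. 3) They are quantitative, and they apply to the ridge estimator used in practice.

## 2 Related Work

**Conditional Mean Operators.** The operator was introduced in [18], interpreted as a vector-valued regression in [6], and given a rigorous treatment in [11]. CMMD was proposed in [17]. The recent framework of [14] relates CMMD, AMMD and JMMD under an assumption that includes existence. The measure-theoretic embedding of [15] needs no operator, and [12] gives learning rates under misspecification. Our results do not conflict with these $L^2$ theories.

**Gaussian RKHSs.** We use the explicit description of the space in [19]. Minh [13] showed that it contains no nonzero polynomial. On the line, the growth of the norms of interpolants of constants and monomials was studied in [20, 3]. Our Lemma 9 is a stable, multivariate estimate of that kind. For deterministic maps, bounded composition operators on Fock-type and Gaussian spaces are known to come only from affine maps [2, 9]. We treat arbitrary Markov kernels between spaces of different dimensions.

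## 3 Conditional Mean Operators and Gaussian Kernels

Let $(X,Y)\in\mathbb R^d\times\mathbb R^q$ have law $P$. Let $\mathcal H_m$ be the RKHS of $\exp(-|z-z'|^2/2)$ on $\mathbb R^m$, and put $\mathcal F_X=\mathcal H_d$ and $\mathcal F_Y=\mathcal H_q$. Other bandwidths, including matrix bandwidths, reduce to this case by linear changes of variables. We fix the input distribution $P_X$ and use two assumptions.

**Assumption 1.** $P_X$ is not singular with respect to Lebesgue measure on $\mathbb R^d$.

**Assumption 2.** $P_X$ has bounded support.

Assumption 1 holds throughout. Assumption 2 is needed only for the constructions and for Theorem 6.

**Definition 1.** The conditional mean operator of $P$ *exists* if for every $g\in\mathcal F_Y$ there is $T_Pg\in\mathcal F_X$ with $(T_Pg)(X)=\mathbb E[g(Y)|X]$ almost surely.

When it exists, $T_P$ is unique and bounded (Section A). Its adjoint is the operator $C_{P_{Y|X}}$ of [8, 17]. Thus $C_{P_{Y|X}}\in\mathcal F_X\otimes\mathcal F_Y$ means that $T_P$ is Hilbert–Schmidt, and
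$$CMMD(P,Q)=\|T_P-T_Q\|_{HS}.$$

For $0<\alpha<\infty$, let $\mathcal P_\alpha$ be the set of laws with input marginal $P_X$ such that $\mathbb E\exp(c|Y|^\alpha)<\infty$ for some $c>0$. Let $\mathcal P_\infty$ be the set of those with bounded $Y$. So $\mathcal P_2$ contains the sub-Gaussian responses and $\mathcal P_1$ the sub-exponential ones.

## 4 Thresholds for Existence and Their Consequences

All proofs are given in Section B.

### 4.1 Bounded Responses

**Theorem 2.** *Let $P\in\mathcal P_\infty$.*

1. *If $q<d$, then $T_P$ does not exist.*
2. *If $q=d$ and $T_P$ exists, then $\|T_P-F\|\ge1$ for every compact operator $F$.*

*Both statements are sharp under Assumption 2. For $q=d$, the response $Y=X$ gives the identity operator. For $q>d$, some $P\in\mathcal P_\infty$ has a Hilbert–Schmidt operator.*

Theorem 2 shows that a bounded response must have more coordinates than the input before the Hilbert–Schmidt condition can hold. When $q=d$, no finite-rank estimator comes within operator distance less than 1 of $T_P$.

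### 4.2 Unbounded Responses

Heavy tails make the constant harder to approximate on the response side, and this can compensate for missing dimensions. The next theorem gives the exact tradeoff.

**Theorem 3.** *Let $\alpha\in(0,\infty]$ and $\alpha_*=\min\{\alpha,2\}$. In the table below, "never" means that no $P\in\mathcal P_\alpha$ has the property. "Possible" means that, under Assumption 2, some $P\in\mathcal P_\alpha$ has it.*

| Regime | $T_P$ exists | compact | Hilbert–Schmidt |
|---|---|---|---|
| $\alpha_*d>2q$ | never | never | never |
| $\alpha>2,\ d=q$ | possible | never | never |
| $\alpha\le2,\ \alpha d=2q,\ d\le2$ | possible | possible | never |
| $\alpha\le2,\ \alpha d=2q,\ d\ge3$ | possible | possible | possible |
| $\alpha_*d<2q$ | possible | possible | possible |

The rows cover all cases. When $q<d$, the critical tail exponent is $2q/d$.

**Remark 4.** The impossibility statements also apply to inputs with discrete components. Suppose the restriction of $P_X$ to some $d$-dimensional affine subspace $V$ is not singular with respect to Lebesgue measure on $V$. Conditioning on $X\in V$ preserves the tail class, and restriction to $V$ is a contraction onto a copy of $\mathcal H_d$. The statements therefore hold with this value of $d$.

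### 4.3 Centering and Differences

There are two natural ways to try to avoid the obstruction. The first is to require only $\mathbb E[g(Y)|X]\in\mathcal F_X+\mathbb R$, which is Assumption B of [11]. The second is to define CMMD directly as the Hilbert–Schmidt norm of
$$g\mapsto\mathbb E_P[g(Y)|X]-\mathbb E_Q[g(Y)|X],$$
with value $\infty$ if this is not a Hilbert–Schmidt map into $\mathcal F_X$. Both changes remove the difficulty with constants. It returns, however, with linear functions.

**Theorem 5.** *Let $P,Q\in\mathcal P_\alpha$ with $\alpha\ge2$. Let $\Delta g$ denote either $\mathbb E_P[g(Y)|X]$ or $\mathbb E_P[g(Y)|X]-\mathbb E_Q[g(Y)|X]$. Suppose that $\Delta$ sends the coordinate function $y\mapsto y_1$ to a nonconstant affine function of $X$.*

1. *If $q<d$, then $\Delta g\notin\mathcal F_X+\mathbb R$ for some $g\in\mathcal F_Y$.*
2. *If $q=d$, $\alpha>2$ and $\Delta$ maps $\mathcal F_Y$ into $\mathcal F_X+\mathbb R$, then its $\mathcal F_X$-component is not compact.*

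*In both cases, when $\Delta$ is the difference, $CMMD(P,Q)=\infty$.*

Theorem 5 restricts only one conditional mean, so the noise may depend on $X$ in any way. Some hypothesis on the difference is needed. For example, if $P_{Y|X=x}-Q_{Y|X=x}=e^{-|x|^2/2}\sigma$ for a fixed finite signed measure $\sigma$, then the difference has rank at most one.

### 4.4 Regularized Operators

For $\lambda>0$, define
$$T_{P,\lambda}\,g=\arg\min_{f\in\mathcal F_X}\ \mathbb E_P\big(f(X)-g(Y)\big)^2+\lambda\|f\|^2 .$$
Its adjoint is $C_{P_{YX}}(C_{P_{XX}}+\lambda I)^{-1}$. Replacing $P$ by the empirical law $P_n$ of $n$ i.i.d. observations gives the estimator used in [17]. For small $\lambda$, put
$$\ell(\lambda)=\frac{\log(1/\lambda)}{\log\log(1/\lambda)},\qquad r(\lambda)=\begin{cases}\ell(\lambda)^{(d-q)/2},&q<d,\\ \log\ell(\lambda),&q=d.\end{cases}$$

**Theorem 6.** *Suppose that Assumption 2 holds, $q\le d$, and $P,Q\in\mathcal P_\infty$. There are $c,\lambda_0>0$ such that:*

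1. *$\|T_{P,\lambda}\|_{HS}^2\ge c\,r(\lambda)$ for all $\lambda\le\lambda_0$.*
2. *With probability tending to one, $\|T_{P_n,\lambda}\|_{HS}^2\ge c\,r(\lambda)$ simultaneously for all $\lambda\in[\exp(-n^{1/(2d)}),\lambda_0]$.*
3. *If $\mathbb E_P[Y_1|X]-\mathbb E_Q[Y_1|X]$ is nonconstant and affine, then $\|T_{P,\lambda}-T_{Q,\lambda}\|_{HS}^2\ge c\,r(\lambda)$ for all $\lambda\le\lambda_0$.*

*Moreover, there are $P,Q\in\mathcal P_\infty$ satisfying the hypothesis of part 3 for which the quantities in parts 1 and 3 are $O(r(\lambda))$.*

Theorem 6 shows that the regularized operator always diverges as $\lambda\to0$, and that $r(\lambda)$ is its slowest possible rate. This rate is at most polylogarithmic, so the divergence may be hard to see numerically.

## 5 Examples

**Regression.** Take $q=1$ and a sub-Gaussian response. The operator never exists if $d\ge2$, and it is never Hilbert–Schmidt if $d=1$. So the hypotheses under which [8, Section 4.4] bounds AMMD by CMMD are never met in this setting. For $d\ge2$, two such models with linear regression functions of different slopes are at infinite CMMD. Their AMMD and JMMD are finite.

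**Dynamics and Control.** Let $Y\in\mathbb R^q$ be the next state of a controlled system, and let $X$ consist of the current state and a continuous action. Then $d>q$. Under Assumption 1, no transition law with sub-Gaussian states has a conditional mean operator. Without actions we have $d=q$, and the operator may exist, in agreement with [16]. On a bounded state space it is never compact.

**Label-Based Image Generation.** Here $X$ takes finitely many values and Assumption 1 fails. The RKHS on the labels consists of all functions of the label, so the operator exists and has finite rank. The two tasks considered in [8] thus behave in opposite ways.

## 6 Conclusions

We have determined the dimensions and tail exponents for which a Gaussian conditional mean operator can exist, be compact, or be Hilbert–Schmidt. In scalar regression with light tails the Hilbert–Schmidt condition is never satisfied, which supports the use of discrepancies such as AMMD and JMMD that do not need it. Our results are specific to Gaussian kernels. In the regimes marked "possible", describing the individual laws that satisfy the conditions remains open.

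## A Preliminaries on the Gaussian RKHS

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the dimensions, the laws and other fixed parameters, but not on $j,K,N,n$ or $\lambda$.

We use two facts from [19]. First, the functions
$$e_\beta(z)=z^\beta e^{-|z|^2/2}/\sqrt{\beta!},\qquad\beta\in\mathbb N_0^m,$$
form an orthonormal basis of $\mathcal H_m$. Second, the complexification of $\mathcal H_m$ consists of the entire functions for which
$$\|f\|^2=\pi^{-m}\iint_{\mathbb R^m\times\mathbb R^m}|f(u+iv)|^2e^{-2|v|^2}\,du\,dv<\infty. \tag{1}$$

Elements of $\mathcal H_m$ are real analytic, vanish at infinity, and satisfy $\sup|f|\le\|f\|$. By Assumption 1, if $f\in\mathcal F_X$ and $f+b_0=0$ holds $P_X$-a.e. for a constant $b_0$, then $f=0$ and $b_0=0$. So $T_Pg$ is unique, as is the $\mathcal F_X$-component in Theorem 5. Norm convergence implies uniform convergence, so these maps have closed graphs and are bounded whenever they are defined on all of $\mathcal F_Y$.

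Using RKHSs on subsets that carry $X$ and $Y$ changes nothing. Restriction is unitary on the input side and a coisometry on the response side.

Our test functions are
$$u_k(z)=e^{-|z|^2/2}\frac{(|z|^2/2)^k}{k!},\qquad g_K=\sum_{k<K}u_k .$$
We use the same symbols in dimensions $d$ and $q$. The $u_k(z)$ are Poisson probabilities. A Poisson variable with mean $\mu$ is at least $K$ with probability at most $\mu^K/K!\le(e\mu/K)^K$. Hence
$$0\le1-g_K(z)\le\min\big\{1,\ (e|z|^2/2K)^K\big\}. \tag{2}$$

**Lemma 7.** *The functions $u_k$ and $z_iu_k$, for $k\ge0$ and $i\le m$, are mutually orthogonal in $\mathcal H_m$. As $K\to\infty$,*
$$\|g_K\|^2\sim K^{m/2}/\Gamma(1+m/2),\qquad\|z_ig_K\|^2\asymp K^{1+m/2}.$$

*Proof.* By the multinomial theorem,
$$u_k=\sum_{|\beta|=k}\frac{\sqrt{(2\beta)!}}{2^k\beta!}\,e_{2\beta}.$$
Multiplication by $z_i$ sends $e_\beta$ to $\sqrt{\beta_i+1}\,e_{\beta+\mathbf 1_i}$. The listed functions therefore involve disjoint sets of basis elements. Next,
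$$\|u_k\|^2=\sum_{|\beta|=k}\prod_i4^{-\beta_i}\binom{2\beta_i}{\beta_i}$$
is the coefficient of $t^k$ in $(1-t)^{-m/2}$. Summing over $k<K$ gives $\|g_K\|^2=\Gamma(K+m/2)/(\Gamma(K)\Gamma(1+m/2))$. Finally, $\sum_i\|z_iu_k\|^2=(2k+m)\|u_k\|^2$, and the $m$ terms are equal by symmetry. Summing over $k<K$ gives the last claim. ∎

## B Proofs

### B.1 The Cost of Approximating an Affine Function

Fix $R,D\ge1$ and let $B=[-R,R]^d$. We call a probability measure $\nu$ *norming up to degree $k_0$* if, for $1\le k\le k_0$, every polynomial $h=\sum h_\beta x^\beta$ of degree at most $k$ satisfies
$$\max_\beta|h_\beta|\le D^k\int_B|h|\,d\nu .$$

**Lemma 8.** *There are $R,D$ such that $P_X$ is norming up to every degree and, with probability tending to one, the empirical law of $X_1,\dots,X_n$ is norming up to degree $n^{1/(2d)}$.*

*Proof.* By Assumption 1, there are $R\ge1$, $\kappa>0$ and a set $E\subset B$ of positive Lebesgue measure $|E|$ on which $P_X$ dominates $\kappa$ times Lebesgue measure. The Remez inequality of [1] states that, for measurable $E'\subset B$ and $\deg h\le k$,
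$$\sup_B|h|\le(4d|B|/|E'|)^k\sup_{E'}|h| .$$
Put $D_1=16d|B|/|E|$. For $h\ne0$, let $E_h=\{x\in B:|h(x)|\ge D_1^{-k}\sup_B|h|\}$. If $|E\setminus E_h|\ge|E|/2$, the inequality would give $\sup_B|h|\le2^{-k}\sup_B|h|$, which is impossible. Hence $P_X(E_h)\ge\kappa|E|/2$.

For $k\le n^{1/(2d)}$, each $E_h$ is the intersection of $B$ with the nonnegativity set of a polynomial of degree at most $2n^{1/(2d)}$. These polynomials form a vector space of dimension $O(\sqrt n)$, so the sets have VC dimension $O(\sqrt n)$. By the Vapnik–Chervonenkis inequality [4], with probability tending to one they all have empirical measure at least $\kappa|E|/4$. For either measure $\nu$ we obtain
$$\int_B|h|\,d\nu\ge\tfrac14\kappa|E|\,D_1^{-k}\sup_B|h| .$$

By Bernstein's growth inequality, a univariate polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit disc. Applying this in each variable and using Cauchy's estimate gives $|h_\beta|\le(1+\sqrt2)^{dk}\sup_B|h|$. The lemma follows. ∎

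**Lemma 9.** *Fix $A\ge1$ and $\theta\in(0,1)$. There is $N_0=N_0(A,\theta,d,R,D)$ such that the following holds for $N\ge N_0$. Let $\nu$ be norming up to degree $2N$, let $p(x)=b_0+b\cdot x$, and let $f\in\mathcal H_d$ satisfy*
$$\int_B|f-p|\,d\nu\le(A/N)^N .$$
*Then $\|f\|\ge\theta\|p\,g_{\lfloor\theta N\rfloor}\|-1$. In particular, by Lemma 7 with $\theta=1/2$,*
$$\|f\|\ge c\big(|b_0|N^{d/4}+|b|N^{(d+2)/4}\big)-1. \tag{3}$$

*Proof.* Put $M=\lfloor\theta N\rfloor\ge1$ and $L=\|pg_M\|$. We may assume $\|f\|\le L$. The numbers $b_0,b_1,\dots,b_d$ are basis coefficients of $pg_M$, so $|p|\le CL$ on $B$.

Let $\Pi_k$ be the orthogonal projection onto the span of $\{e_\beta:|\beta|<2k\}$. Then $\Pi_N(pg_N)=pg_N$ and $\Pi_M(pg_N)=pg_M$. The sum $\sum_{|\beta|\ge2N}e_\beta(x)^2$ is the probability that a Poisson variable with mean $|x|^2$ is at least $2N$. So Cauchy–Schwarz and (2) give, on $B$,
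$$|f-\Pi_Nf|\le L(C/N)^N,\qquad|p-pg_N|\le L(C/N)^N .$$

Write $\Pi_Nf-pg_N=e^{-|x|^2/2}h$, where $h$ is a polynomial of degree less than $2N$. The last two bounds and the hypothesis give $\int_B|h|\,d\nu\le(1+L)(C/N)^N$. Since $\nu$ is norming,
$$\max_\beta|h_\beta|\le(1+L)(C/N)^N$$
with a larger constant $C$.

Now apply $\Pi_M$, which gives
$$\Pi_Mf-pg_M=\sum_{|\beta|<2M}h_\beta\sqrt{\beta!}\,e_\beta .$$
This sum has at most $(2M)^d$ terms, and in each of them $\sqrt{\beta!}\le(2M)^M\le(2N)^{\theta N}$. Therefore
$$\|\Pi_Mf-pg_M\|\le(1+L)(CN^{\theta-1})^N\le(1-\theta)(1+L)$$
for large $N$. We conclude that $\|f\|\ge\|\Pi_Mf\|\ge\theta L-1$. ∎

### B.2 From Test Functions to Operators

For $s\in\{0,1\}$, define $t_K(y)=y_1^sg_K(y)\in\mathcal F_Y$. For a bounded operator $S:\mathcal F_Y\to\mathcal F_X$, define
$$a_j(S)=2^{-j(q+2s)/4}\,\|St_{2^j}\| .$$

**Lemma 10.** *The sequence $a_j(S)$ is bounded. It tends to zero if $S$ is compact. Moreover, $\sum_ja_j(S)^2\le C\|S\|_{HS}^2$, with $C$ depending only on $q$.*

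*Proof.* Let $v_0=t_1$ and $v_i=t_{2^i}-t_{2^{i-1}}$ for $i\ge1$. By Lemma 7, these vectors are orthogonal and $\|v_i\|\le C2^{i(q+2s)/4}$. Put $\tau_i=\|Sv_i\|/\|v_i\|$. Then
$$a_j(S)\le C\sum_{i\le j}2^{-(j-i)(q+2s)/4}\,\tau_i .$$
We have $\tau_i\le\|S\|$ and $\sum\tau_i^2\le\|S\|_{HS}^2$, and $\tau_i\to0$ if $S$ is compact. Convolution with a summable sequence is bounded on $\ell^\infty$, $\ell^2$ and $c_0$. ∎

**Lemma 11.** *Let $P\in\mathcal P_\alpha$. There are $A,c>0$ such that, for large $K$ and $s\in\{0,1\}$,*
$$\mathbb E\big[|Y|^s(1-g_K(Y))\big]\le(A/N_K)^{N_K},\qquad N_K=\begin{cases}K,&\alpha=\infty,\\ \lfloor cK\rfloor,&2<\alpha<\infty,\\ \lfloor cK^{\alpha/2}/\log K\rfloor,&\alpha\le2 .\end{cases}$$

*Proof.* For $\alpha=\infty$ this follows from (2). For $\alpha<\infty$ and $t\ge1$, split the expectation at $|Y|=t$ to bound it by
$$t\,(et^2/2K)^K+Ce^{-ct^\alpha}.$$
If $\alpha>2$, take $t=K^\gamma$ with $1/\alpha<\gamma<1/2$. The bound is then at most $\exp(-c'K\log K)$ for large $K$. If $\alpha\le2$, take $t^2=2K/e^2$. The bound is then at most $\exp(-c'K^{\alpha/2})$. Since $N^{-N}\ge\exp(-N\log K)$ for $N\le K$, any $c\le\min\{c',1\}$ works. ∎

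### B.3 Impossibility in Theorems 2, 3 and 5

**Theorem 3 and part 1 of Theorem 2.** Suppose that $T_P$ exists, and take $s=0$. By Lemma 11,
$$\mathbb E|T_Pg_K(X)-1|=\mathbb E[1-g_K(Y)]\le(A/N_K)^{N_K}.$$
Lemma 8 and (3) give $\|T_Pg_K\|^2\ge cN_K^{d/2}$ for large $K$. Thus, for large $j$,
$$a_j(T_P)^2\ge\begin{cases}c\,2^{j(d-q)/2},&\alpha>2,\\ c\,2^{j(\alpha d-2q)/4}\,j^{-d/2},&\alpha\le2 .\end{cases}$$
The right side is unbounded if $\alpha_*d>2q$. It does not tend to zero if $\alpha>2$ and $d=q$. It is not summable if $\alpha\le2$, $\alpha d=2q$ and $d\le2$. Lemma 10 now gives every "never" entry of the table, and with it part 1 of Theorem 2.

**Part 2 of Theorem 2.** Here $N_K=K$ and $q=d$. For each $\theta\in(0,1)$, Lemmas 9 and 7 give
$$\liminf_{K\to\infty}\frac{\|T_Pg_K\|}{\|g_K\|}\ge\theta^{1+d/4}.$$
Each basis coefficient of $g_K$ is eventually constant, while $\|g_K\|\to\infty$. So $g_K/\|g_K\|$ tends weakly to zero, and its image under a compact $F$ tends to zero in norm. Hence $\|T_P-F\|\ge\theta^{1+d/4}$. Let $\theta\to1$.

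**Theorem 5.** Suppose that $\Delta$ maps $\mathcal F_Y$ into $\mathcal F_X+\mathbb R$. Let $S$ be its $\mathcal F_X$-component, which is bounded. Take $s=1$, and let $p(x)=b_0+b\cdot x$, with $b\ne0$, be the image of $y\mapsto y_1$ under $\Delta$. Lemma 11, applied to both laws if necessary, gives
$$\mathbb E|\Delta t_K-p(X)|\le(A/N_K)^{N_K}.$$
Since $\Delta t_K$ and $St_K$ differ by a constant, $St_K$ approximates an affine function with slope $b$ to the same accuracy. The bound (3) holds for every intercept, so $\|St_K\|^2\ge cN_K^{(d+2)/2}$. For large $j$, it follows that
$$a_j(S)^2\ge\begin{cases}c\,2^{j(d-q)/2},&\alpha>2,\\ c\,2^{j(d-q)/2}j^{-(d+2)/2},&\alpha=2.\end{cases}$$
This contradicts Lemma 10 if $q<d$. If $q=d$ and $\alpha>2$, it shows that $S$ is not compact. ∎

### B.4 Constructions for Theorems 2 and 3

Assumption 2 holds from now on. For $q=d$, the response $Y=X$ is bounded and $T_P$ is the identity. Two further constructions give the remaining "possible" entries.

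**Random Coefficients ($q>d$, every $\alpha$).** Let $Z$ be a $q\times d$ matrix, independent of $X$, with i.i.d. entries uniform on $[0,\delta]$, where $\delta=1/(2\sqrt{qd})$. Put $Y=ZX$, which is bounded. The estimates (4) and (5) below hold for all $q$ and $d$.

For $\omega\in\mathbb R^q\setminus\{0\}$, we have $|Z^\top\omega|\le|\omega|/2$. The $d$ coordinates of $Z^\top\omega$ are independent, each with density at most $1/(\delta\|\omega\|_\infty)$. Hence $Z^\top\omega$ has a density $w_\omega\le C|\omega|^{-d}$. The entire function $\psi_\omega(z)=\mathbb E\exp(i\omega^\top Zz)$ satisfies
$$\psi_\omega(u+iv)=\int e^{i\eta\cdot u}e^{-\eta\cdot v}w_\omega(\eta)\,d\eta .$$
Plancherel's theorem and the inequality $|v||\omega|\le|v|^2+|\omega|^2/4$ give
$$|\psi_\omega(u+iv)|^2\le e^{|v|^2+|\omega|^2/4},\qquad\int|\psi_\omega(u+iv)|^2du\le C|\omega|^{-d}e^{|v|^2+|\omega|^2/4}. \tag{4}$$

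Let $\gamma_q$ be the standard Gaussian measure on $\mathbb R^q$. The map $h\mapsto g=\int e^{i\omega\cdot(\,\cdot\,)}h(\omega)\,d\gamma_q(\omega)$ is unitary from $L^2(\gamma_q)$ onto the complexification of $\mathcal F_Y$. For an entire function $\chi$ that is real on $\mathbb R^d$, define
$$S_\chi g(x)=\chi(x)\,\mathbb Eg(Zx)=\int\chi(x)\psi_\omega(x)h(\omega)\,d\gamma_q(\omega).$$
This is a Hilbert–Schmidt operator into $\mathcal F_X$, with
$$\|S_\chi\|_{HS}^2=\int\|\chi\psi_\omega\|^2\,d\gamma_q(\omega), \tag{5}$$
whenever the right side is finite.

Take $\chi=1$. By (1) and (4), $\|\psi_\omega\|^2\le C|\omega|^{-d}e^{|\omega|^2/4}$. The integral in (5) is then at most $C\int_{\mathbb R^q}|\omega|^{-d}e^{-|\omega|^2/4}d\omega$, which is finite for $q>d$. In that case $T_P=S_1$ is Hilbert–Schmidt.

**Scale Mixtures ($\alpha\le2$, $\alpha d\le2q$).** In $\mathcal F_X$, let $U_0=g_1$ and $U_j=g_{2^j}-g_{2^{j-1}}$ for $j\ge1$. These functions are nonnegative, orthogonal and sum to one, and $\|U_j\|^2\le C2^{jd/2}$. Put
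$$\rho_j=\big((j+1)2^j\big)^{1/\alpha}.$$
Given $X=x$, draw $J=j$ with probability $U_j(x)$. Set $Y=\rho_JW$, where $W$ is independent of $(X,J)$ and uniform on the unit ball of $\mathbb R^q$. By (2) and Assumption 2, for $j\ge1$,
$$\mathbb P(J=j)\le(C2^{-j})^{2^{j-1}}\le Ce^{-c\rho_j^\alpha}.$$
Hence $P\in\mathcal P_\alpha$.

Let $\mu_j\in\mathcal F_Y$ be the kernel mean embedding of the law of $\rho_jW$. Then
$$\mathbb E[g(Y)|X=x]=\sum_jU_j(x)\langle g,\mu_j\rangle .$$
The density of $\rho_jW$ is at most $C\rho_j^{-q}$ and the kernel is integrable, so $0\le\langle\mu_i,\mu_j\rangle\le C\rho_j^{-q}$ for $i\le j$. The vectors $\bar\mu_j=\rho_j^{q/2}\mu_j$ therefore satisfy
$$0\le\langle\bar\mu_i,\bar\mu_j\rangle\le C2^{-|i-j|q/(2\alpha)} .$$
Their Gram matrix has bounded row sums. By Schur's test, the map $g\mapsto(\langle g,\bar\mu_j\rangle)_j$ is bounded from $\mathcal F_Y$ to $\ell^2$.

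The conditional expectation is the composition of this map, a diagonal operator with entries $\sigma_j=\|U_j\|\rho_j^{-q/2}$, and the isometry $(\xi_j)\mapsto\sum_j\xi_jU_j/\|U_j\|$. The entries satisfy
$$\sigma_j^2\le C\,2^{j(d/2-q/\alpha)}(j+1)^{-q/\alpha}.$$
If $\alpha d<2q$, they decay geometrically and $T_P$ is Hilbert–Schmidt. If $\alpha d=2q$, then $\sigma_j^2\le C(j+1)^{-d/2}$. In that case $T_P$ is compact, and it is Hilbert–Schmidt when $d\ge3$. This completes the proofs of Theorems 2 and 3. ∎

### B.5 Proof of Theorem 6

**Lower Bounds.** We treat the three parts together. Let $S$ be the operator in question. In parts 1 and 2, take $s=0$, $p=1$ and $V=g_K(Y)$. In part 3, take $s=1$, let $p$ be the given affine function, and let
$$V=\mathbb E_P[t_K(Y)|X]-\mathbb E_Q[t_K(Y)|X].$$
In part 2, expectations refer to $P_n$, and we work on the event of Lemma 8.

A ridge solution depends linearly on the response, and only through its conditional mean. So in each case $f=St_K$ minimizes
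$$\mathbb E(f(X)-V)^2+\lambda\|f\|^2 .$$
Since $X$ and $Y$ are bounded, (2) shows that $V$ and $p(X)g_K(X)$ are both within $(C/K)^K$ of $p(X)$ almost surely. Comparing $f$ with $pg_K$ gives
$$\mathbb E(f(X)-V)^2\le4(C/K)^{2K}+C\lambda K^{1+d/2}.$$

Let $K\le\ell(\lambda)/2$, with $\lambda$ small. Then $2K\log K\le\log(1/\lambda)$, so $\lambda\le K^{-2K}$. It follows that $\mathbb E|f(X)-p(X)|\le(A/K)^K$ for a constant $A$. In part 2 we also have $2K\le\log(1/\lambda)\le n^{1/(2d)}$, so the empirical law is norming up to degree $2K$.

By (3), there is a fixed $K_0$ such that
$$a_j(S)^2\ge c\,2^{j(d-q)/2}\qquad\text{whenever }K_0\le2^j\le\ell(\lambda)/2 .$$
Summing over these $j$ and applying Lemma 10 gives $\|S\|_{HS}^2\ge c\,r(\lambda)$ for small $\lambda$.

**Upper Bounds.** Let $P$ be the random coefficient model $Y=ZX$ of Section B.4, and let $Q$ be the model $Y=-ZX$. The conditional means of $Y_1$ differ by $\delta\sum_iX_i$, so the hypothesis of part 3 holds. Reflection is unitary on $\mathcal F_Y$, so it suffices to bound $\|T_{P,\lambda}\|_{HS}$.

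Put $N=\lceil\ell(\lambda)\rceil$ and $\chi(z)=g_N(z/2)$, where $g_N$ is extended to $\mathbb C^d$. For $z=u+iv$ and $\zeta=\sum_iz_i^2/2$, we have
$$|g_N(z)|\le e^{|\zeta|-\operatorname{Re}\zeta}\le e^{|v|^2}.$$
Hence $|\chi(u+iv)|^2\le e^{|v|^2/2}$. Together with (1) and the second bound in (4), this gives
$$\|\chi\psi_\omega\|^2\le C|\omega|^{-d}e^{|\omega|^2/4}.$$
The first bound in (4) and a change of variables give
$$\|\chi\psi_\omega\|^2\le Ce^{|\omega|^2/4}\iint|g_N(u+iv)|^2e^{-4|v|^2}du\,dv\le CN^{d/2}e^{|\omega|^2/4}.$$
We insert both estimates into (5) and split the integral at $|\omega|=N^{-1/2}$:
$$\|S_\chi\|_{HS}^2\le C\int_{\mathbb R^q}\min\{N^{d/2},|\omega|^{-d}\}\,e^{-|\omega|^2/4}\,d\omega\le C\,r(\lambda).$$

Finally, let $(h_i)$ be an orthonormal basis of $\mathcal F_Y$, and put $m_i(x)=\mathbb Eh_i(Zx)$. Since $\sum_ih_i(y)^2=1$, Jensen's inequality gives $\sum_im_i(x)^2\le1$. Comparing the ridge solution $T_{P,\lambda}h_i$ with $S_\chi h_i=\chi m_i$ gives
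$$\lambda\|T_{P,\lambda}h_i\|^2\le\mathbb E\big[(1-\chi(X))^2m_i(X)^2\big]+\lambda\|S_\chi h_i\|^2 .$$
Summing over $i$ and using (2), we obtain
$$\|T_{P,\lambda}\|_{HS}^2\le\lambda^{-1}(C/N)^{2N}+C\,r(\lambda).$$
The first term tends to zero, because $2N\log(N/C)\sim2\log(1/\lambda)$. This proves the upper bounds. ∎
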